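# Equivalence of the Broadcast Scheduling Relaxation and General Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $n$ pages and knows when they will be requested. One transmission of a page serves everyone waiting for it, and the total waiting time over $H$ slots is to be minimized. Khuller and Kim showed that the two standard LP relaxations of this problem agree. In this paper we determine how hard this relaxation is to solve. When the requests are given as a table of polynomially bounded counts, comparing its value with a given integer is equivalent, under nearly linear time reductions, to deciding the feasibility of an arbitrary linear program. One direction is a new formulation whose size is nearly linear in $nH$. The other direction needs only four pages. Three pages suffice for a reduction of quadratic size, while for two pages the relaxation is integral and is the dual of a min-cost flow problem.

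**Key words:** scheduling, broadcasting, linear programming, extended formulations, fine-grained complexity

## 1 Introduction

In broadcast scheduling, a server transmits one of $n$ pages in each time slot. A client who asks for a page waits until its next transmission, which serves all waiting clients at once. The requests are known beforehand, and we want to *minimize the total waiting time*.

The problem is NP-hard [9], and its offline approximation algorithms start by solving a linear program. Kalyanasundaram et al. [15] used a flow relaxation (LP1) to obtain a 3-speed 3-approximation. Gandhi et al. used an assignment relaxation (LP2) to obtain a 2-speed 2-approximation [10], later improved to a 2-speed 1-approximation [11]. Without extra speed, Bansal et al. [1] gave an $\tilde O(\log^{1.5} n)$-approximation and an integrality gap of $\Omega(\log n)$. Khuller and Kim [16] proved that LP1 and LP2 have the same value, so we may speak of *the* relaxation.

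Both formulations have up to about $nH^2$ variables for $H$ slots. Khuller and Kim observe that the slot capacities prevent a direct use of min-cost flow, and they give a combinatorial algorithm that solves the relaxation approximately, in time that grows with $1/\epsilon^2$.

This leads to the question studied here. Is the relaxation a flow-like problem that has a fast exact algorithm, or does it need the full power of linear programming? We show that it needs the full power, even for a constant number of pages. Throughout, the input is the table that gives the number of requests for each page at each time.

- The relaxation has a formulation with $O(nH\log H\log(r_{\max}+2))$ nonzeros, where $r_{\max}$ is the largest entry of the table (Theorem 2).
- The feasibility of any linear program whose nonzero coefficients have $L$ bits in total reduces to the relaxation with four pages, $H=O(L\log^2 L)$ and $r_{\max}\le 4H^3$. For polynomially bounded counts, the two decision problems therefore have the same running time exponent (Theorem 6). For linear programs with polynomially bounded coefficients and solutions, the reduction also handles high-accuracy approximation (Theorem 7).
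- With three pages there is a reduction with $H=O(L^2)$. With counts written in binary, the three-page relaxation is P-complete, although the three-page *integer* program is in NC (Theorem 9). With two pages the relaxation is integral and is the dual of a min-cost flow problem (Theorem 10).
- For each fixed $n\ge4$, an optimal integral schedule cannot be found in time $O(H^{n-2-\epsilon})$ unless the Strong Exponential Time Hypothesis fails (Theorem 11). Dynamic programming takes $O(H^n)$ steps.

None of this rules out fast algorithms that solve the relaxation to constant accuracy.

The starting point is the uncrossing lemma of [16], which says that the flow of a page can be taken to move in first-in, first-out order. We prove a partial converse: suitable request counts force the optimal solutions to follow a prescribed pattern. A rarely broadcast page can then serve as a queue that stores an arbitrarily long real vector. Two frequently broadcast pages can do arithmetic on that vector.

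Other special linear programs are known to be as hard as general ones. They include two-commodity flow (Itai [14]; Ding, Kyng and Zhang [6]), three-way transportation (De Loera and Onn [5]), and the relaxations of several NP-hard problems (Průša and Werner [18]). Our first step, which reduces a linear program to additions, is standard in that work. The compact formulation adapts the use of comparator networks by Goemans [12]. Routing through two queues with logarithmic overhead is related to the queue layouts of Dujmović and Wood [8].

## 2 Broadcast Scheduling Problem

An instance is a table of nonnegative integers $r^p_t$, the number of requests for page $p$ at time $t$, for $1\le p\le n$ and $0\le t\le T$. The slots are $1,\dots,H$, where $H=T+n$. A request made at time $t$ is served in the first slot after $t$ in which its page is broadcast.

LP2 is the following program, in which all variables are nonnegative.

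$$\min \sum_p\sum_t\sum_{u=t+1}^{H}(u-t)\,r^p_t\,x^p_{tu}$$

subject to

$$x^p_{tu}\le y^p_u\quad\forall p,\ t<u,\qquad \sum_{u=t+1}^H x^p_{tu}=1\quad\forall p,t,\qquad \sum_p y^p_u\le 1\quad\forall u .$$

Write $y^p[s,d]=\sum_{u=s}^d y^p_u$, and call $\sum_p y^p_u$ the *load* of slot $u$. We say that $y\ge0$ is *feasible* if all loads are at most 1 and $y^p[T+1,H]\ge1$ for all $p$. These are exactly the vectors that extend to solutions of LP2. Let $a^+=\max(a,0)$.

**Property 1.** *For a feasible $y$, the smallest objective value over all choices of $x$ is*

$$\mathrm{cost}(y)=\sum_p\sum_t r^p_t\sum_{u=t}^{H-1}\bigl(1-y^p[t+1,u]\bigr)^+ . \tag{1}$$

To see this, note that $\sum_u(u-t)x^p_{tu}=\sum_{u=t}^{H-1}\bigl(1-\sum_{t<v\le u}x^p_{tv}\bigr)$. Each term is at least the corresponding term of (1). Serving the request as early as $y$ permits gives equality in all terms.

Let $\mathrm{LP}$ denote the minimum of (1) over feasible $y$. By [16] it is also the value of LP1. Integral feasible vectors are schedules, and for them (1) is the total response time.

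For fixed $n$, an optimal schedule is a shortest path in an acyclic graph of size $O(H^n)$, whose vertices record the latest broadcast time of every page. In particular, the integer program with a fixed number of pages is in NC.

## 3 A Formulation of Nearly Linear Size

In this section we replace the quadratic number of terms in (1) by merging networks. For a list $e=(e_1,\dots,e_q)$, define

$$\Psi(e)=\sum_{i<j}\max(e_i,e_j).$$

If $e$ is nondecreasing, then $\Psi(e)=\sum_i(i-1)e_i$, which is linear in $e$.

Let $a$ and $b$ be nondecreasing lists of total length $q$, and let $(a,b)$ denote their concatenation. Batcher's network [2] merges them with $O(q\log q)$ comparators. Following [12], we *relax* a comparator with inputs $e,e'$ and outputs $lo,hi$ to the constraints

$$lo+hi=e+e',\qquad hi\ge e,\qquad hi\ge e'.$$

**Lemma 1.** *Let $o_1,\dots,o_q$ be the outputs of the relaxed network on nondecreasing inputs $a$ and $b$. The minimum of $\sum_i(i-1)o_i$ is $\Psi(a,b)$.*

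*Proof.* Exact comparators attain $\Psi(a,b)$.

For the lower bound, label the inputs with their ranks $0,\dots,q-1$ in the merged order. Break ties so that the labels increase along $a$ and along $b$. The sum of label times value over the inputs is then $\Psi(a,b)$.

Send the labels through the exact network and the values through the relaxed one. Suppose a comparator receives values $e,e'$ with labels $\kappa<\kappa'$. Its outputs satisfy

$$\kappa\cdot lo+\kappa'\cdot hi=\kappa(e+e')+(\kappa'-\kappa)\,hi\ \ge\ \kappa e+\kappa'e'.$$

So the sum of label times value never decreases. The network sorts the labels, so the final sum is $\sum_i(i-1)o_i$. □

**Theorem 2.** *The relaxation has an equivalent formulation with $O(nH\log H\log(r_{\max}+2))$ variables, constraints and nonzeros. It can be built with the same number of arithmetic operations. All of its coefficients are integers bounded by a polynomial in $H$ and $r_{\max}$.*

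*Proof.* For each page introduce the prefix sums $Y(u)=y^p[1,u]$, through the equations $Y(0)=0$ and $Y(u)=Y(u-1)+y^p_u$. Feasibility of $y$ is then expressed with $O(nH)$ nonzeros.

Fix a page $p$ and a bit position $j$. Let $J$ be the set of times $t$ for which bit $j$ of $r^p_t$ is one. These bits contribute to (1) the amount $2^j$ times

$$\sum_{t\in J}\sum_{u=t}^{H-1}\bigl(1+Y(t)-Y(u)\bigr)^+. \tag{2}$$

The lists $a=(1+Y(t))_{t\in J}$ and $b=(Y(u))_{0\le u<H}$ are nondecreasing. Also $\max(1+Y(t),Y(u))=1+Y(t)$ when $u<t$. Hence (2) equals

$$\Psi(a,b)-\Psi(a)-\Psi(b)-\sum_{t\in J}\Bigl(t\,(1+Y(t))+\sum_{u=t}^{H-1}Y(u)\Bigr).$$

Everything after the first term is an affine function of $Y$, whose coefficients can be computed in $O(H)$ operations. By Lemma 1, we may replace the first term by $\sum_i(i-1)o_i$ for a relaxed network with its own variables. There is one network for each page and each bit position. □

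## 4 Instances with prescribed optimal solutions

A *pattern* on the slots $1,\dots,h$ gives each page a set of *allowed* slots. For each page $p$ and each slot $s$ allowed to it, the pattern also gives one *condition starting at $s$*. This condition has an end $d$ with $s\le d\le h$, and is of one of two kinds.

- A *tight* condition requires $y^p[s,d]=1$.
- A *loose* condition has $d>s$ and requires $y^p[s,d-1]\le1\le y^p[s,d]$. It is *long* if $d>s+1$.

At most one long loose condition may start at any given slot.

A vector $y\ge0$ *realizes* the pattern if all conditions hold, each of the slots $1,\dots,h$ has load exactly 1, and in these slots each page uses only its allowed ones. Let $\mathrm{viol}(y)$ be the sum, over all these equations and inequalities, of the amount by which $y$ fails them.

We always take $T=h$. A realization on the first $h$ slots then extends to a feasible vector by giving slot $h+p$ to page $p$.

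**Lemma 3.** *Given a pattern, we can compute with $O(nh)$ arithmetic operations an instance with $r_{\max}\le4h^3$ and an integer $V$ with the following properties. Every feasible $y$ has $\mathrm{cost}(y)\ge V+\mathrm{viol}(y)$, and every feasible $y$ that realizes the pattern has cost $V$.*

*Proof.* For each condition we will choose integers $r\ge1$ and $\rho$. A tight condition will have $1\le\rho\le r-1$, and a loose one will have $\rho=0$. If the condition belongs to page $p$ and starts at $s$, we set $r^p_{s-1}=r$. There are no other requests.

We first rewrite the cost. The *bid* of a condition is $r(d-u)+\rho$ at each slot $u\in[s,d]$, and zero elsewhere. For all real $\mu$ and $X$,

$$r(1-X)^+=\mu(1-X)+(r-\mu)(1-X)^++\mu(X-1)^+ .$$

Apply this with $X=y^p[s,u]$, taking $\mu=r$ for $s\le u<d$, $\mu=\rho$ for $u=d$, and $\mu=0$ for $u>d$. By Property 1, the requests of the condition cost

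$$r+r(d-s)+\rho-\sum_{u=s}^d\bigl(r(d-u)+\rho\bigr)y^p_u+\Delta,$$

where

$$\Delta=r\sum_{s\le u<d}(y^p[s,u]-1)^++\rho\,(y^p[s,d]-1)^++(r-\rho)(1-y^p[s,d])^++r\sum_{d<u<H}(1-y^p[s,u])^+ .$$

For both kinds of condition, $\Delta$ is at least the amount by which the condition fails. If the condition holds, then $\Delta=0$, because $y^p[s,u]$ is nondecreasing in $u$.

Let $\beta_p(u)$ be the total bid of the conditions of page $p$ at slot $u$. For any *prices* $\lambda_1,\dots,\lambda_h$, summing over all conditions gives

$$\mathrm{cost}(y)=V+\sum_{u=1}^h\lambda_u\Bigl(1-\sum_py^p_u\Bigr)+\sum_{u=1}^h\sum_p\bigl(\lambda_u-\beta_p(u)\bigr)y^p_u+\sum\Delta, \tag{3}$$

where $V=\sum(r+r(d-s)+\rho)-\sum_u\lambda_u$. It therefore suffices to find $r$, $\rho$ and positive integer prices such that $\beta_p(u)=\lambda_u$ when $u$ is allowed to $p$, and $\beta_p(u)<\lambda_u$ otherwise.

Put $\Lambda=3h^3$. We process the slots from left to right and keep all prices in $[\Lambda,\Lambda+h)$. At slot $s$, let $\gamma_p$ be the total bid of those conditions of $p$ that start before $s$. For $s=1$ it is zero. For $s\ge2$, the bid of a condition at $s-1$ is less than $rh$, and at $s$ it has either dropped by $r$ or become zero. Hence

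$$\gamma_p\le(1-1/h)\,\beta_p(s-1). \tag{4}$$

Since $\beta_p(s-1)<\Lambda+h$, we get $\gamma_p\le\Lambda-2h^2$ in all cases. So any price $\lambda_s\ge\Lambda$ is good for the pages to which $s$ is not allowed.

If a long loose condition of a page $p$ starts at $s$, give it $r=\lceil(\Lambda-\gamma_p)/(d-s)\rceil$ and set $\lambda_s=\gamma_p+r(d-s)$. Otherwise set $\lambda_s=\Lambda$.

Every remaining condition that starts at $s$ must bid exactly $v=\lambda_s-\gamma_p$ there, where $p$ is its page. Note that $v\ge2h^2$.

- If it is loose, then $d=s+1$. Take $r=v$.
- If it is tight and $d=s$, take $\rho=v$ and $r=v+1$.
- If it is tight and $d>s$, write $v=r(d-s)+\rho$ with $1\le\rho\le d-s$. Then $r\ge h>\rho$.

In every case $r\le\Lambda+h\le4h^3$. We obtain each $\gamma_p$ from running sums of $r$ and of $rd+\rho$ over the conditions of $p$ that have started and not yet ended. □

We build patterns from two kinds of pages. A slot is *private* to a page if it is allowed to no other page and carries the tight condition $y^p_s=1$.

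**Slow pages.** A slow page of length $N$ has allowed slots $s_1<\dots<s_{KN}$, and after them one private slot $f$. For $i\le(K-1)N+1$, the condition at $s_i$ is tight with end $s_{i+N-1}$. The conditions at the remaining $s_i$ are loose with end $f$. We divide $s_1,\dots,s_{KN}$ into $K$ consecutive groups of $N$ slots, called *passes*. Loose conditions occur only in the last pass.

**Property 2.** *A slow page that uses only its allowed slots meets its conditions if and only if $y^p_f=1$ and every pass carries the same vector $z=(z_1,\dots,z_N)\ge0$, with $\sum_jz_j=1$.*

Indeed, subtracting consecutive tight conditions gives $y^p_{s_i}=y^p_{s_{i+N}}$. The converse is immediate.

**Fast pages.** A fast page performs a sequence of *jobs*. A job consists of one, two or three allowed slots. Immediately after its last slot we insert a private slot for the page, and the condition at the last slot is loose and ends at this private slot. That condition is not long, and it holds automatically. The jobs of one page, together with their private slots, occupy disjoint time intervals. There are three types of job.

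- A *filler* has one slot.
- A *link* has slots $u<v$. The condition at $u$ is loose with end $v+1$.
- A *twin* has slots $u<u'<v$. The conditions at $u$ and $u'$ are tight, with ends $u'$ and $v$ respectively.

**Property 3.** *Suppose a fast page uses only its allowed slots, with values in $[0,1]$ and with value 1 in its private slots. Then a filler imposes no restriction, a link requires exactly that $y^p_u+y^p_v\le1$, and a twin requires exactly that $y^p_u=y^p_v=1-y^p_{u'}$.*

In the constructions below we do not list the private slots. Each construction ends with one extra pass of every slow page, in which every entry has its own slot and shares it with a filler. The private slots of the slow pages come after that.

## 5 Equivalence of the two problems

Consider a system $G\xi=g$, $\xi\ge0$, with integer data and no zero row or column in $G$. Its *size* $L$ is the total number of bits in the nonzero entries of $G$ and $g$. For a positive integer $U$ with $O(L)$ bits, let

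$$Q=\Bigl\{\xi\ge0:\ G\xi=g,\ \sum_j\xi_j\le U\Bigr\}.$$

The absolute value of a determinant is at most the product of the $\ell_1$ norms of its columns. So every subdeterminant of $(G\ g)$ is at most $2^L$ in absolute value. By Cramer's rule, for $U=L2^L$ the system is feasible if and only if $Q\ne\emptyset$.

An *addition system* is a set of equations $w_i=w_j+w_l$ in nonnegative variables. Indices may repeat, and every variable occurs in some equation. The next lemma is standard (compare [5, 14, 18]).

**Lemma 4.** *In nearly linear time we can build an addition system with $O(L)$ equations and distinguished variables $\tau,\hat\xi_1,\hat\xi_2,\dots$ with the following property. Every nonzero solution has $\tau>0$, and the vectors $\hat\xi/\tau$ of the nonzero solutions are exactly the points of $Q$.*

*Proof.* Start from $G\hat\xi=g\tau$ and $\sigma+\sum_j\hat\xi_j=U\tau$, where $\sigma$ is a slack variable. Move terms so that all coefficients are positive.

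A variable $w_0$ with $w_0=w_0+w_0$ is zero. It represents an empty side, and it lets us write $w=w'$ as $w=w'+w_0$. A term with a $b$-bit coefficient is computed by $O(b)$ doublings and additions, each of which defines a new variable. Add up each side in the same way, and equate the two sides.

All new variables are fixed nonnegative combinations of $\hat\xi$, $\sigma$ and $\tau$. If $\tau=0$, the equation containing $U$ forces all variables to be zero. □

**Lemma 5.** *Given an addition system with $E\ge2$ equations, we can build in nearly linear time a pattern with four pages and $O(E\log^2E)$ slots. In a realization, certain fixed coordinates of $y$ form a nonzero solution of the system. Every nonzero solution arises in this way, up to a positive factor.*

*Proof.* We first rewrite the system so that it can be checked in a few left-to-right scans.

List the $3E$ occurrences of variables, equation by equation, and call this list 0. Label the variables with $\ell=\lceil\log_2 3E\rceil$ bits, and radix sort the list. That is, list $j$ is obtained from list $j-1$ by moving to the front the occurrences whose label has $j$th bit zero, preserving the order within both groups. In list $\ell$, the occurrences of each variable are consecutive.

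Concatenate the lists. Let $z$ and $z'$ be two vectors with one entry for each of the $N=3E(\ell+1)$ positions. We impose the following groups of equations, called *rounds*.

1. One round has $z_i=z'_i$ for all $i$.
2. One round has $z_{3i-2}=z_{3i-1}+z'_{3i}$ for $i=1,\dots,E$.
3. There is one round for each $j\le\ell$ and each value of the $j$th bit. It has $z_i=z'_l$ whenever an occurrence with that bit value moves from position $i$ in list $j-1$ to position $l$ in list $j$.
4. One round has $z_i=z'_{i+1}$ whenever positions $i$ and $i+1$ of list $\ell$ hold the same variable.

Together these say that $z=z'$, that all positions of a variable have the same value, and that these values solve the addition system. So the nonnegative solutions with $\sum_i z_i=1$ are the nonzero solutions of the system, suitably scaled.

Every equation has the form $z_i=z'_l$ or $z_i=z_{i+1}+z'_l$. Along a round, the indices into $z$ strictly increase, and so do the indices into $z'$.

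We now build the pattern. Slow pages $C$ and $D$ carry $z$ and $z'$. Pages $A$ and $B$ are fast. Each round uses one pass of $C$ and one pass of $D$. We take its equations in order, and for each we append:

- one slot for each entry of $z$ before $z_i$ that is not yet placed in this pass;
- a slot $u$ for $z_i$, and then a slot $u'$ with no entry;
- one slot for each entry of $z'$ before $z'_l$ that is not yet placed in this pass;
- a slot $v$ for $z'_l$, which also holds $z_{i+1}$ if that term is present.

After the last equation we append one slot for each remaining entry of the two passes. Page $A$ gets a twin on each triple $u,u',v$. Page $B$ gets a filler in every listed slot other than the slots $u$ and $v$.

No slot is the last slot of two jobs, so the private slots can be inserted. Long loose conditions start only in the extra passes, at most one in each slot. Hence this is a pattern, and it has $O(N\ell)$ slots.

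In a realization, $C$ and $D$ carry fixed vectors $z$ and $z'$ by Property 2. Page $A$ has the same value at $u$ and at $v$ by Property 3. Both slots have load 1, so $z_i$ equals the sum of the entries placed at $v$. This is the required equation.

Conversely, take nonnegative $z=z'$ with sum 1 that satisfy all rounds. Give the twin of each equation the values $1-z_i,\ z_i,\ 1-z_i$, and let the fillers bring their slots up to load 1. This realizes the pattern. □

**Theorem 6.** *For every constant $\alpha\ge1$, the following statements are equivalent.*

(a) *The feasibility of a linear system of size $L$ in nonnegative variables can be decided in time $L^{\alpha+o(1)}$.*

(b) *Given an instance with $r_{\max}\le(nH)^{O(1)}$ and an integer $V$, we can decide whether $\mathrm{LP}\le V$ in time $(nH)^{\alpha+o(1)}$.*

(c) *The same holds for instances with $n=4$ and $r_{\max}\le4H^3$.*

*Proof.* Assume (a). Take the formulation of Theorem 2, require its objective to be at most $V$, and pass to standard form. The resulting system has size $O(nH\log^3(nH))$. This gives (b), and (b) contains (c).

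Assume (c). Apply Lemmas 4, 5 and 3 in turn, with $U=L2^L$. In nearly linear time we get an integer $V$ and an instance with four pages, $H=O(L\log^2L)$ and $r_{\max}\le 4H^3$. We have $\mathrm{LP}\le V$ exactly when the pattern has a realization, which happens exactly when $Q\neq\emptyset$. This gives (a). □

The reduction does not depend on solving the relaxation exactly.

**Theorem 7.** *Suppose that $Q\ne\emptyset$, and that $U$ and the entries of $G$ and $g$ are at most $L^{O(1)}$ in absolute value. Consider the four-page instance built from $Q$. There is an $F=L^{O(1)}$ such that, for every $0<\delta\le1$, a feasible $y$ of cost at most $(1+\delta/F)\,\mathrm{LP}$ yields a vector $\xi\ge0$ with $\|G\xi-g\|_\infty\le\delta$.*

*Proof.* Call a quantity *small* if its absolute value is at most $L^{O(1)}\delta/F$, with an exponent that does not depend on $F$. We have $\mathrm{LP}=V\le L^{O(1)}$, so $\mathrm{viol}(y)$ is small by Lemma 3.

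Read $z$ and $z'$ from the first passes of $C$ and $D$. Each equation of a round, and also the equation $\sum_i z_i=1$, was derived by adding and subtracting polynomially many equations of the pattern. So each holds up to a small error.

Give every variable of the addition system the value of $z$ at one of its positions. Any two positions of a variable are joined by a chain of $O(N)$ equations. Hence the addition system holds up to small errors.

In the computations of Lemma 4, an error made in one equation is multiplied by at most the largest coefficient. So each new variable differs by a small amount from its intended combination of $\hat\xi$, $\sigma$ and $\tau$. Therefore $G\hat\xi-g\tau$ and $\sigma+\sum_j\hat\xi_j-U\tau$ are small.

It follows that every $z_i$ is at most $L^{O(1)}\tau$ plus a small amount. The $z_i$ sum to nearly 1, so $\tau\ge L^{-O(1)}$ when $F$ is a large enough polynomial. For such an $F$, take $\xi=\hat\xi/\tau$. □

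Suppose, for example, that the four-page relaxation could be solved within a factor $1+\epsilon$ in time $H^{1+o(1)}\log^{O(1)}(1/\epsilon)$. Then all polynomially bounded linear programs could be solved to high accuracy in almost linear time, as is known for min-cost flow [3].

## 6 Fewer pages and integral schedules

With three pages we use a single slow page. The construction works for any number of slow pages, and it preserves integrality.

**Lemma 8.** *Consider vectors $z^1,\dots,z^k\in\mathbb R^N_{\ge0}$, each with sum 1, subject to $m\ge1$ constraints*

$$\sum_{p=1}^k\sum_{j=1}^N M_{ipj}\,z^p_j\ge1\qquad(i=1,\dots,m),$$

*where $M_{ipj}\in\{0,1,2\}$. There is a pattern with $k$ slow pages, two fast pages and $O(mkN)$ slots, in whose realizations the slow pages carry exactly the solutions of this system. Integral solutions have integral realizations.*

*Proof.* For each constraint $i$ in turn, every slow page makes two passes, and every entry gets its own slot. Of the two slots that hold $z^p_j$, we *select* $M_{ipj}$. Let $e_1<\dots<e_q$ be the selected slots. (If $q=0$, the system has no solution, and we add a slot that is allowed to no page.)

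For $1\le j<q$, put a link on $(e_j,e_{j+1})$. It belongs to the fast page $A$ if $j$ is odd, and to the fast page $B$ if $j$ is even. An unselected slot between $e_j$ and $e_{j+1}$ gets a filler of the fast page that does not own this link. The other unselected slots get fillers of $A$.

The jobs of each fast page are disjoint in time. Each slot is the last slot of at most one job, and starts at most one long loose condition. So this is a pattern.

Let $\zeta_j$ be the entry held in $e_j$. In a realization, the selected slots have total load $q$. The $q-1$ links supply at most $q-1$ of it. Hence $\sum_j\zeta_j\ge1$, which is constraint $i$.

Conversely, suppose that $\sum_j\zeta_j\ge1$, and put $\pi_j=\min(1,\zeta_1+\dots+\zeta_j)$. Give link $j$ the value $1-\pi_j$ at $e_j$ and the value $\pi_{j+1}-\zeta_{j+1}$ at $e_{j+1}$. These values are nonnegative. Their sum is at most 1, because $\pi_{j+1}\le\pi_j+\zeta_{j+1}$. Since $\pi_1=\zeta_1$ and $\pi_q=1$, every selected slot has load 1. The fillers complete the other slots. If the vectors $z^p$ are integral, so are all these values. □

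**Theorem 9.** *The following hold for three pages.*

(a) *For every $M\in\{-1,0,1\}^{m\times N}$ we can construct an integer $V$ and an instance with $H=O(mN)$ and $r_{\max}\le4H^3$, such that $\mathrm{LP}\le V$ if and only if $\{z\ge0:\sum_jz_j=1,\ Mz\ge0\}$ is nonempty. In that case this set is a coordinate projection of the set of optimal solutions.*

(b) *For every polytope $Q$ as in Section 5 we can construct an integer $V$ and an instance with $H=O(L^2)$ and $r_{\max}\le4H^3$, such that $\mathrm{LP}\le V$ if and only if $Q\ne\emptyset$. In that case $Q$ is obtained from the set of optimal solutions by dividing some fixed coordinates by another fixed coordinate.*

(c) *With request counts written in binary, deciding whether $\mathrm{LP}\le V$ is P-complete under NC reductions.*

*Proof.* (a) Since $\sum_jz_j=1$, adding 1 to every entry of $M$ turns $Mz\ge0$ into a system of the form in Lemma 8, with $k=1$. Apply Lemmas 8 and 3.

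(b) Take the addition system of Lemma 4. Wherever a summand is repeated, replace one of its two occurrences by a new variable, and equate the two variables. All coefficients are now in $\{-1,0,1\}$. Write each equation as two inequalities, and apply (a) with $m,N=O(L)$.

(c) The problem is in P, and linear feasibility is P-complete [7]. Building the pattern in (b) needs only counting, so it can be done in NC. The left-to-right choice of counts in Lemma 3 is sequential, and we replace it as follows.

Set all prices to 1. Take $\rho=r/2$ for tight conditions and $\rho=0$ for loose ones. The equations $\beta_p(s)=1$, for $s$ allowed to $p$, form a triangular linear system in the numbers $r$, with positive diagonal. By (4) and induction on $s$, we have $\gamma_p<1$ at every slot. So every $r$ is positive, and $\beta_p(s)<1$ whenever $s$ is not allowed to $p$.

We solve this system in NC [4], and scale all counts, all $\rho$ and all prices by a common denominator. By (3), the cost is again at least $V$, with equality exactly for the realizations. □

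Recall from Section 2 that the three-page integer program is in NC. So, unless P = NC, relaxing the three-page problem makes it harder to solve in parallel.

Optimal solutions can also be far from half-integral. Apply (b) to the single equation $2^\ell\xi=1$. This gives a three-page instance in which every optimal solution has a positive coordinate of size $2^{-\Omega(\sqrt H)}$.

Three pages are necessary for such behavior.

**Theorem 10.** *For two pages, the relaxation can be written as the dual of a min-cost flow problem, and it has an integral optimal solution.*

*Proof.* Raising $y^2_u$ to $1-y^1_u$ preserves feasibility and does not increase (1). So the prefix sums $Y(u)=y^1[1,u]$ determine the solution. The constraints become $0\le Y(u)-Y(u-1)\le1$ and $Y(H)-Y(T)=1$.

Each term of (1) is a nonnegative multiple of $\bigl(c\pm(Y(u)-Y(t))\bigr)^+$ for an integer $c$. Replace this expression by a nonnegative variable that is at least $c\pm(Y(u)-Y(t))$. Every constraint now contains one difference of two $Y$ variables, and at most one further variable that appears in no other constraint. This is the dual of a capacitated min-cost flow problem. Its matrix is totally unimodular, and its right-hand side is integral. □

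Finally, Lemma 8 shows that the exponent of the dynamic program in Section 2 can be improved by at most 2. We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [13]: for no $\delta>0$ can the satisfiability of CNF formulas with $\nu$ variables and $m$ clauses be decided in time $2^{(1-\delta)\nu}m^{O(1)}$. The grouping of variables below is as in Pătraşcu and Williams [17].

**Theorem 11.** *Assume SETH, and fix $n\ge4$ and $0<\epsilon<1$. The minimum total response time for $n$ pages cannot be computed in time $O(H^{n-2-\epsilon})$, even when $r_{\max}\le4H^3$.*

*Proof.* Let $k=n-2$. Add unused variables until $k$ divides $\nu$, and split the variables into $k$ groups of equal size. Each group has $N=2^{\nu/k}$ assignments. Let $M_{ipj}=1$ if assignment $j$ of group $p$ satisfies clause $i$, and $M_{ipj}=0$ otherwise.

The integral solutions of the system in Lemma 8 are exactly the satisfying assignments. Lemma 3 then gives an instance with $H=O(m2^{\nu/k})$ that has a schedule of cost $V$ if and only if the formula is satisfiable. An algorithm with running time $O(H^{k-\epsilon})$ would decide this in time $2^{(1-\epsilon/k)\nu}m^{O(1)}$. □
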